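# Safe Adjustment of the Lasso for Arbitrarily Correlated Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in a linear model with a fixed design, arbitrarily correlated predictors and Gaussian noise of known variance. Methods that improve on the Lasso for some coefficient vectors usually lose to it for others. We show that this loss can be removed at a small price, whatever the method. Suppose that the tuning parameter exceeds the universal level by a fixed factor. Given any competing estimator and any $\gamma\in(0,1)$, we construct an estimator, the Safe Adjustment of the Lasso (SAL), whose risk is strictly below that of the Lasso at every mean. Its risk is also at most $1+\gamma$ times that of the competitor run at noise variance $(1+\gamma)\sigma^2$, plus a remainder of order $\sigma^2\log p$ for the usual tuning. This order is optimal for every design, and it cannot be attained without the change of noise level. In particular, on every design this Lasso is strictly dominated by an estimator with the best subset rate. A non-constructive generalization (GSAL) covers smaller tuning parameters, with a larger remainder.

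## 1 Introduction

Consider the regression model
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
with a fixed $n\times p$ design $X=(X_1,\dots,X_p)$ and known $\sigma$. The main case is $\mu=X\beta$ with $q$ nonzero coefficients, but we allow any $\mu\in\mathbb R^n$. The risk of an estimator $\tilde\beta$ is $R(\tilde\beta,\mu)=E\|X\tilde\beta-\mu\|_2^2$.

The standard estimator is the Lasso (Tibshirani, 1996),
$$\hat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|_2^2+\lambda\|b\|_1 .$$
It is biased for large coefficients. Under strong correlation it can also miss the optimal rate by a polynomial factor (Zhang, Wainwright and Jordan, 2017; Bellec, 2018). The Elastic Net (Zou and Hastie, 2005) and the MCP (Zhang, 2010) are two of many alternatives. Yet even best subset selection loses to the Lasso in some regimes (Hastie, Tibshirani and Tibshirani, 2020).

Liu (1993) proposed adjusting least squares so as to lower its risk under collinearity. Yang and Yang (2019) carried this idea to sparse regression. Their SACE and GSACE adjust an initial estimator through a reversed penalty, with the aim of doing better for both highly and weakly correlated predictors. Their theorems give consistency and rates under design conditions, and the evidence that the adjustment improves on the Lasso is numerical. This suggests a general question:

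*Which improvements on the Lasso can be had without being worse than the Lasso anywhere?*

We show that essentially all of them can. When $\lambda$ exceeds the universal level by a fixed factor, any competitor can be turned into an estimator that dominates the Lasso. The cost is a factor close to one, in both risk and noise variance, plus a remainder of the order of the Lasso's squared bias for one variable. No condition is placed on the correlations, the sparsity or the signal strength. The competitor may be discontinuous, and it is used only once.

That the Lasso is inadmissible follows from Brown (1971), since its fit is not analytic. That argument does not say how much can be gained, or where. The closest quantitative results that we know are of two kinds.

- **Particular corrections.** Hagiwara (2018) studies rescaling, and G. Liu (2026) a ridge-type refinement. Chzhen, Hebiri and Salmon (2019) show that a boosted Lasso lowers the loss on an event of high probability.
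- **Choice among estimators.** Bellec and Zhang (2021) prove oracle inequalities for choosing among Lipschitz estimators by Stein's unbiased risk estimate. These leave a positive remainder against every candidate.

Here the remainder against the Lasso is negative, the other candidate is arbitrary, and the remainder against it has the optimal order.

Several ideas are borrowed. Splitting Gaussian data by adding noise is standard (Tian and Taylor, 2018). The change of variables in Lemma 2 is classical (Üstünel and Zakai, 2000). Bounding the Lasso's dimension by a union over subspaces follows Bellec and Zhang (2021). The perturbation in Lemma 1 is in the spirit of Shao and Strawderman (1994). Treating an estimator as the score of a density, as in Proposition 2, goes back to Brown (1971). The lower bounds are constrained risk inequalities in the sense of Brown and Low (1996).

Section 2 defines the estimators and states the results. Section 3 treats a highly correlated and a weakly correlated example, and Section 4 discusses limitations. The proofs are in the supplementary material that follows.

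## 2 Methodology and Main Results

We rescale so that $\sigma=1$ and $\|X_j\|=1$ for all $j$, where $\|\cdot\|$ is the Euclidean norm. Put
$$L=\log(2p),\qquad \lambda_*=\sqrt{2L},\qquad \mathcal P=\{v:\|X^Tv\|_\infty\le\lambda\}.$$
Let $f=f(y)=X\hat\beta$ be the Lasso fit and $r=y-f$ its residual. Let $\xi=\{j:|X_j^Tr|=\lambda\}$ be the equicorrelation set and $k=\operatorname{rank}(X_\xi)$.

A *competitor* is any measurable map $\check\beta:\mathbb R^n\to\mathbb R^p$. Fix $\gamma\in(0,1)$, draw $z\sim N(0,I_n)$ independently of $y$, and set
$$y^+=y+\sqrt\gamma\,z,\qquad y^-=y-z/\sqrt\gamma,\qquad \omega=\gamma/(1+\gamma).$$
The vectors $y^+$ and $y^-$ are independent. Write
$$\delta=X\check\beta(y^+),\qquad R_\gamma(\check\beta,\mu)=E\|\delta-\mu\|^2 .$$
Thus $R_\gamma$ is the competitor's risk at noise variance $1+\gamma$. We compare the two fits through
$$\hat\Delta=\|y^--\delta\|^2-\|y^--f\|^2-2k,\qquad V=k+\|f-\delta\|^2/\omega .$$

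### 2.1 SAL

In this subsection we assume that, for some $\kappa\in(0,1)$,
$$\lambda\ge\lambda_*/(1-\kappa).\tag{1}$$
The tuning of Yang and Yang (2019) is $\lambda=4\sqrt{\log p}$ in our units. It satisfies (1) with $\kappa=1/2$ for $p\ge2$.

The first step is a small adjustment of the Lasso. Put
$$b=\kappa\lambda/4,\qquad \psi(y)=\min\{1,\exp(b\|f(y)\|-K_0\lambda^2)\}.$$

**Proposition 1.** *Assume (1). There are $K_0=K_0(\kappa)\ge1$ and a vector $d(y)$, given in closed form in Section S.2, with at most two nonzero entries and $\|d\|_1\le\lambda$, such that for all $\mu$*
$$R(\hat\beta+d,\mu)\le R(\hat\beta,\mu)-2b^2E\psi(y).$$

The second step spends this gain on a test. For constants $c$ and $K$, let
$$M=8K_0/\kappa,\qquad t=\begin{cases}c,&\|f\|\le M\lambda,\\ c/\lambda^2,&\|f\|>M\lambda.\end{cases}$$
The SAL estimator is
$$\tilde\beta=\begin{cases}\check\beta(y^+),&\text{if }\hat\Delta+4tV+K\lambda^2\le0,\\ \hat\beta+d,&\text{otherwise.}\end{cases}\tag{2}$$

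It has the following features.

- **Low cost.** It needs one Lasso fit, one call to the competitor, one rank computation and $O(np)$ further operations.
- **Sparse output.** It returns either the competitor or the Lasso with at most two coefficients changed.
- **Two margins.** When the fit is small, the Lasso can be nearly unimprovable, so the test must almost never err. When the fit is large, the gain in Proposition 1 is of order $\lambda^2$ and pays for a bolder test. This distinction gives the optimal remainder.

**Theorem 1.** *Fix $\kappa,\gamma\in(0,1)$. There are constants $c,K,C$, depending only on $\kappa$ and $\gamma$, such that the following hold for every design, every $\lambda$ satisfying (1), every competitor and every $\mu\in\mathbb R^n$.*

*(i) $R(\tilde\beta,\mu)\le R(\hat\beta,\mu)-e^{-C\lambda^2}$.*

*(ii) $R(\tilde\beta,\mu)\le(1+\gamma)R_\gamma(\check\beta,\mu)+C\lambda^2$.*

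*(iii) There is a random variable $Y\ge0$ with $EY\le C\lambda^2$ such that $\tilde\beta=\check\beta(y^+)$ whenever $\|f-\mu\|^2>(1+\gamma)\|\delta-\mu\|^2+Y$.*

Averaging the fit over $z$ removes the randomization and preserves (i) and (ii), by Jensen's inequality. The competitor may be SACE, GSACE, the MCP, best subset selection or any Bayes rule.

**Corollary 1.** *Assume (1). For every estimator $\check\beta$ there is an estimator that satisfies (i) and*
$$R(\tilde\beta,\mu)\le(1+\gamma)^2R\big(\check\beta,\mu/\sqrt{1+\gamma}\big)+C\lambda^2\quad\text{for all }\mu .$$
*In particular, let $p\ge2$ and $\lambda=4\sqrt{\log p}$. On every design, a single estimator strictly dominates the Lasso and satisfies*
$$R(\tilde\beta,X\beta)\le C\,q\log(ep/q)\quad\text{whenever }\|\beta\|_0\le q,\quad 1\le q\le p,$$
*with an absolute constant $C$.*

So, on any class of means closed under positive scaling, requiring domination of the Lasso raises the minimax risk by at most a factor $(1+\gamma)^2$ and a term $C\lambda^2$.

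The next result shows that the form of Theorem 1 is forced.

**Theorem 2.** *Assume (1), and let $\bar\beta$ be any estimator with $R(\bar\beta,0)\le R(\hat\beta,0)$.*

*(a) For every design, $R(\hat\beta,0)\le e^{-\kappa\lambda^2/2}$. Moreover, at $\mu_1=\lambda\sqrt{\kappa/2}\,X_1$,*
$$R(\bar\beta,\mu_1)\ge\big(\lambda\sqrt{\kappa/2}-1\big)_+^2 .$$

*(b) Let $X=I_p$ and $\lambda=4\sqrt{\log p}$, with $p$ large. There is a mean at which hard thresholding of $y$ at $\sqrt{2\log p}$ has risk $O(\sqrt{\log p})$, while $\bar\beta$ has risk at least $c_0(\log p)^{3/2}/\sqrt{\log\log p}$. Here $c_0>0$ is an absolute constant.*

By (a), the uniform margin in (i) must be exponentially small in $\lambda^2$. Least squares on $X_1$ has $R_\gamma=1+\gamma$ at $\mu_1$, so the remainder in (ii) has the optimal order on every design. By (b), inequality (ii) is false with $R$ in place of $R_\gamma$, even if the factor $1+\gamma$ is replaced by any constant.

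### 2.2 GSAL

The Lasso is often tuned below the universal level. We now assume only that $\lambda\ge1$, and put
$$k_0=p\,e^{-\lambda^2/2}/\lambda .$$
Up to a constant, $k_0$ is the expected number of variables selected from pure noise in an orthogonal design.

**Proposition 2.** *For every design and every $\lambda\ge1$ there is a measurable $d(y)$ with $\|Xd\|\le1$ such that, for all $\mu$,*
$$R(\hat\beta+d,\mu)\le R(\hat\beta,\mu)-\eta,\qquad \eta=\exp\{-C(L+\lambda^2+k_0)\},$$
*where $C$ is an absolute constant.*

This $d$ is not explicit. With $t=c/L$, define GSAL by
$$\tilde\beta=d+\begin{cases}\check\beta(y^+),&\text{if }\hat\Delta+4tV+\frac2t\log\frac8{t\eta}\le0,\\ \hat\beta,&\text{otherwise.}\end{cases}$$

**Theorem 3.** *There are $c$ and $C$, depending only on $\gamma$, such that for every design, every $\lambda\ge1$, every competitor and every $\mu$, GSAL satisfies*
$$R(\tilde\beta,\mu)\le R(\hat\beta,\mu)-\eta/2,\qquad R(\tilde\beta,\mu)\le(1+\gamma)R_\gamma(\check\beta,\mu)+CL(L+\lambda^2+k_0).$$

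For the sparsity-dependent tuning $\lambda=\sqrt{2\log(p/q)}$ we have $k_0=q/\lambda$. The remainder is then $o(q\log(p/q))$ when $q/\log p\to\infty$ and $q\le p^{1-a}$ for a fixed $a>0$.

## 3 Examples

**Example 1 (highly correlated predictors).** Let $p=2m$, and let $e_0,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+1}$. Take the columns
$$X_{2j-1},\,X_{2j}=e_0\cos\vartheta\pm e_j\sin\vartheta,\qquad j=1,\dots,m,\quad 0<\vartheta<\pi/2.$$
For small $\vartheta$ they form one group with correlations close to one. Let $\mu=A(X_1+X_2)$.

The residual equals $v=\lambda e_0/\cos\vartheta$ whenever $y-v$ lies in the cone generated by the columns. This happens when
$$y_0-\lambda/\cos\vartheta\ge\cot\vartheta\sum_{j\ge1}|y_j|,$$
an event whose probability tends to one as $A\to\infty$. On it, the Lasso reproduces the noise in all the coordinates $e_1,\dots,e_m$. Hence $\liminf_{A\to\infty}R(\hat\beta,\mu)\ge p/2$ for every $\lambda$.

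Now take $\lambda=4\sqrt{\log p}$, and use least squares on the best pair of columns as the competitor. Its loss is at most $4\|P_W(y^+-\mu)\|^2$ for a subspace $W$ spanned by four columns. By (8) below, its risk is $O(\log p)$. So SAL runs in polynomial time, has risk $O(\log p)$ for every $A$, and beats the Lasso at every mean.

**Example 2 (weakly correlated predictors).** Let $\mu=X\beta$, where $\beta$ has support $S$ of size $q$. Let $p,q\to\infty$, with (1) holding for a fixed $\kappa$. Assume that:

- the largest eigenvalue of $X_S^TX_S$ is at most a constant $\phi$;
- with probability tending to one, the Lasso selects at least half of $S$;
- with probability tending to one, $\check\beta(y^+)$ equals the least squares estimator on $S$ computed from $y^+$.

For the MCP, these are the familiar conclusions under sparse eigenvalue and minimal signal conditions (Zhang, 2010). With probability tending to one,
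$$\sqrt\phi\,\|f-\mu\|\ge\|X_S^T(r-\epsilon)\|\ge\lambda\sqrt{q/2}-O_P(\sqrt q).$$
Also $\|\delta-\mu\|^2=O_P(q)$ and $Y=O_P(\lambda^2)$. By Theorem 1(iii), SAL equals that oracle estimator with probability tending to one. It is therefore selection consistent here, and it still dominates the Lasso at means where all these assumptions fail.

## 4 Discussions

Above the universal level, the risk advantage of the Lasso over another method need never be given up. One can keep the Lasso's risk as a ceiling at every mean and follow any other estimator, run on slightly noisier data, up to a remainder of the exact order $\lambda^2$.

The results concern prediction risk, a deterministic $\lambda$ and Gaussian noise of known variance. The constants are large and have not been optimized, and we report no numerical experiments. We do not know whether the remainder in Theorem 3 is optimal. We also do not know the exact price when the competitor is judged at the original noise level; Theorem 2(b) gives only a lower bound.

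## Supplementary Material

### S.1 Standard facts

Write $\ell(v)=\|v-\mu\|^2$ and $N=\|X^T\epsilon\|_\infty$.

The residual $r$ is the projection of $y$ onto $\mathcal P$. Thus $f$ is monotone and 1-Lipschitz, and $\|f\|=\operatorname{dist}(y,\mathcal P)$. The fit lies in the span of $X_\xi$, and $\langle f,r\rangle=\lambda\|\hat\beta\|_1$. For almost every $y$, the Jacobian of $f$ is the orthogonal projection onto that span, which has dimension $k$ (Tibshirani and Taylor, 2012). For every vector $u$,
$$\ell(f+u)-\ell(f)=\|u\|^2+2\langle u,\epsilon-r\rangle,\tag{3}$$
and this is convex in $u$.

We use the Gaussian Poincaré and concentration inequalities. In particular $N$ is 1-Lipschitz, $EN\le\lambda_*$, and $P(N>\lambda_*+s)\le e^{-s^2/2}$.

For Lipschitz $\Psi$ and $G$, and an independent copy $\epsilon'$ of $\epsilon$,
$$\operatorname{Cov}(\Psi(\epsilon),G(\epsilon))=\int_0^1E\big\langle\nabla\Psi(\epsilon),\nabla G(s\epsilon+\sqrt{1-s^2}\,\epsilon')\big\rangle\,ds .$$
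Hence $\operatorname{Cov}(\Psi,N)\le E\|\nabla\Psi\|$. The standard normal density is denoted by $\varphi$.

### S.2 Proof of Proposition 1

Write $y=w+xX_1$ with $w\perp X_1$. The set $I_w=\{x:w+xX_1\in\mathcal P\}$ is a possibly empty interval in $[-\lambda,\lambda]$. For $0<h\le1$, let
$$B_h=\{y\in\mathcal P:|I_w|\ge2h\}.$$
Given $w$, the density of $x$ is at most $1/2$. So
$$P(y\in\mathcal P)\le P(B_h)+h.\tag{4}$$

**Lemma 1.** *Let $\lambda\ge1$. There is a multiple $u_1(y)$ of $X_1$, with $\|u_1\|\le1$, such that for all $\mu$*
$$E\ell(f+u_1)-E\ell(f)\le-\eta_hP(B_h),\qquad \eta_h=h^3e^{-C_0\lambda^2},$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $m=2\lambda+2$, $\Lambda=6\lambda$ and
$$\tau=\frac{he^{-2\Lambda m}}{24\Lambda},\qquad \rho=\frac{\tau e^{-2m}}{16\Lambda},\qquad a=\frac{\rho e^{-m^2}}4 .$$
Attach to the shifts $s=0,\ h,\ m-1,\ m$ the weights $U_s=-1,\ 1,\ -\tau,\ \tau/(8\Lambda)$, respectively.

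If $|I_w|\ge2h$, let $J=[\min I_w,\min I_w+h)$. The four intervals $J+s$ are disjoint. Define
$$u_1(w+(x+s)X_1)=aU_se^{xs+s^2/2}X_1,\qquad x\in J,$$
and let $u_1=0$ elsewhere. Since $xs+s^2/2\le m^2$, we have $\|u_1\|\le1$.

Fix such a $w$. Let $\theta=X_1^T\mu$ and $g(x)=X_1^Tf(w+xX_1)$. Then $g=0$ on $I_w$, and $|x-g(x)|\le\lambda$ everywhere. So for $x\in J$,
$$g(x)=g(x+h)=0,\qquad g(x+m-1)\ge1,\qquad g(x+m)\le\Lambda .$$
We have $\varphi(x+s-\theta)e^{xs+s^2/2}=\varphi(x-\theta)e^{\theta s}$. Therefore the change in risk, given $w$, is at most
$$\int_J\varphi(x-\theta)\big\{4a^2e^{m^2}(1+e^{\theta m})+2aQ(\theta)\big\}\,dx,\tag{5}$$
where
$$Q(\theta)=-\theta(e^{\theta h}-1)+\tau e^{\theta(m-1)}\Big[\theta-1+\frac{e^\theta(\Lambda-\theta)}{8\Lambda}\Big].$$
The first term of $Q$ is never positive. We consider three ranges of $\theta$.

- **$\theta\le1/2$.** Here $\Lambda-\theta\le2\Lambda(1-\theta)$ and $e^\theta\le2$, so the bracket is at most $-1/4$. Hence $Q\le-\tau e^{-m}/4$ for $\theta\ge-1$. For $\theta\le-1$, the first term gives $Q\le-h/2$.
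- **$1/2\le\theta\le2\Lambda$.** The first term is at most $-h/4$. The second is at most $3\Lambda\tau e^{2\Lambda m}=h/8$. Hence $Q\le-h/8$.
- **$\theta\ge2\Lambda$.** Here $e^\theta\ge32\Lambda$, so the bracket is at most $\theta-\theta e^\theta/(16\Lambda)\le-e^\theta/(8\Lambda)$. Hence $Q\le-\tau e^{\theta m}/(8\Lambda)$.

In every case $Q(\theta)\le-\rho(1+e^{\theta m})$. So (5) is at most
$$-a\rho\,(1+e^{\theta m})\int_J\varphi(x-\theta)\,dx .$$

Finally, $I_w$ is covered by at most $3\lambda/h$ translates $J+s$ with $0\le s\le2\lambda$. For these $s$ and for $x\in J$,
$$\varphi(x+s-\theta)\le e^{\lambda^2/2}(1+e^{\theta m})\varphi(x-\theta).$$
The conditional change in risk is thus at most
$$-\frac{a\rho h\,e^{-\lambda^2/2}}{3\lambda}\,P(y\in\mathcal P\mid w).$$
Both $a$ and $\rho$ equal $he^{-O(\lambda^2)}$. Integrating over $w$ finishes the proof. ∎

Condition (1) implies $\lambda>1$. Take $h=\kappa/8$, so that $2b\lambda h=b^2$. Choose $K_0=K_0(\kappa)\ge1$ so that $\psi_0=e^{-K_0\lambda^2}$ satisfies $2b\lambda\psi_0\le\eta_h$ for all $\lambda\ge1$.

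If $y\notin\mathcal P$, let $j$ be the first index in $\xi$ and put
$$u_2=b\,\psi(y)\operatorname{sign}(X_j^Tr)X_j .$$
Otherwise put $u_2=0$. Since $\psi=\psi_0$ on $\mathcal P$, identity (3) gives
$$\ell(f+u_2)-\ell(f)\le b^2\psi+2b\psi(N-\lambda)+2b\lambda\psi_0\mathbf 1\{y\in\mathcal P\}.$$
We have $\|\nabla\psi\|\le b\psi$, so the covariance bound gives $E(\psi N)\le(\lambda_*+b)E\psi$. Also $\lambda-\lambda_*\ge4b$ and $E\psi\ge\psi_0$. Using (4),
$$E\ell(f+u_2)-E\ell(f)\le-5b^2E\psi+\eta_hP(B_h)+b^2\psi_0\le-4b^2E\psi+\eta_hP(B_h).$$

Let $d$ be the vector supported on $\{1,j\}$ that represents $(u_1+u_2)/2$. Then $\|d\|_1\le(1+b)/2\le\lambda$. Lemma 1 and the convexity of (3) give the proposition. ∎

### S.3 An exponential form of Stein's identity

**Lemma 2.** *Let $y\sim N(m,\omega I_n)$ with any $m\in\mathbb R^n$ and $\omega>0$. Let $a\in\mathbb R^n$ be fixed and $F=f(y)-a$. Put*
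$$Z=k-\langle F,y-m\rangle/\omega,\qquad V=k+\|F\|^2/\omega .$$
*For $|t|\le1/2$ and every measurable $\Psi\ge0$,*
$$E\big[\Psi(y+tF)\,e^{tZ-t^2V}\big]\le E\Psi(y).$$

*Proof.* Since $f$ is monotone and 1-Lipschitz, the map $y\mapsto y+tF$ is Lipschitz and injective. Almost everywhere its Jacobian determinant is $(1+t)^k\ge e^{(t-t^2)k}$. The ratio of the Gaussian densities at $y+tF$ and at $y$ is
$$\exp\{-t\langle F,y-m\rangle/\omega-t^2\|F\|^2/(2\omega)\}.$$
The change of variables formula gives the claim. ∎

We have $y=(1-\omega)y^++\omega y^-$ and $y^-\sim N(\mu,\omega^{-1}I_n)$. Given $y^+$, therefore, $y$ is Gaussian with covariance $\omega I_n$ and a mean $m$ satisfying $(y-m)/\omega=y^--\mu$. Lemma 2 applies conditionally on $y^+$, with
$$F=f-\delta,\qquad Z=k-\langle F,y^--\mu\rangle,$$
and with the $V$ of Section 2. Expanding the squares in $\hat\Delta$ gives
$$\ell(\delta)-\ell(f)=\hat\Delta+2Z.\tag{6}$$

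We shall use the bound $x_+\le(2/t)e^{tx/2}$ for $t>0$. Together with Lemma 2 at $-t$, it gives, for fixed $0<t\le1/2$,
$$E(-2Z-2tV)_+\le2/t.\tag{7}$$

### S.4 The dimension is controlled by the loss

**Lemma 3.** *(a) There is an absolute constant $C_1\ge1$ such that, for every $\lambda>0$,*
$$E\big(k-C_1L\,\ell(f)\big)_+\le C_1L.$$

*(b) Under (1),*
$$E\big[(k-\ell(f))_+\mathbf 1\{\|f\|\le M\lambda\}\big]\le C(\kappa,M)\lambda^2 .$$

*Proof.* Let $\mathcal E$ denote a nonnegative random variable whose mean is at most an absolute constant. It may change from line to line. If $Ee^U\le2$, then $U\le\mathcal E$.

At most $p^i$ subspaces of dimension $i$ are spanned by columns of $X$. Summing over all such subspaces $W$,
$$E\sum_W(4p)^{-\dim W}e^{\|P_W\epsilon\|^2/4}\le\sum_{i\ge0}(\sqrt2/4)^i\le2 .$$
Hence, simultaneously for all $W$ and all $v\in W$,
$$\|P_W\epsilon\|^2\le8L\dim W+\mathcal E,\qquad 2\langle v,\epsilon\rangle\le32L\|v\|^2+\tfrac14\dim W+\mathcal E.\tag{8}$$
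Lemma 2 with $\omega=1$ and $t=1/2$ gives, for any $a$ independent of $y$,
$$k\le2\langle f-a,\epsilon\rangle+\|f-a\|^2+\mathcal E.\tag{9}$$

(a) Let $f^*$ and $k^*$ be computed from an independent copy of $y$. The vector $f-f^*$ lies in a subspace $W$ of dimension at most $k+k^*$. By (8) and (9),
$$k\le(32L+1)\|f-f^*\|^2+\tfrac14(k+k^*)+\mathcal E .$$
The same holds with the two copies exchanged. Adding the two inequalities gives $k\le CL\|f-f^*\|^2+\mathcal E$. Next,
$$\|f-f^*\|\le2\sqrt{\ell(f)}+\big|\sqrt{\ell(f^*)}-\sqrt{\ell(f)}\big| .$$
The function $\sqrt{\ell(f)}$ is 1-Lipschitz. By the Poincaré inequality, the last term has second moment at most 2. This proves (a).

(b) Suppose that $\|f\|\le M\lambda$, and use (9) with $a=0$. On the event $\Omega=\{N\le(1-\kappa/2)\lambda\}$,
$$\langle f,\mu-f\rangle=\lambda\|\hat\beta\|_1-\langle f,\epsilon\rangle\ge\tfrac\kappa2\lambda\|\hat\beta\|_1\ge\tfrac\kappa2\langle f,\epsilon\rangle .$$
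Therefore
$$k\le\frac{4M\lambda}\kappa\sqrt{\ell(f)}+M^2\lambda^2+\mathcal E\le\ell(f)+\frac{5M^2\lambda^2}{\kappa^2}+\mathcal E .$$
Off $\Omega$, inequalities (8) and (9) give $k\le CM^2\lambda^4+\mathcal E$. Since $P(\Omega^c)\le e^{-\kappa^2\lambda^2/8}$, part (b) follows. ∎

### S.5 Proof of Theorem 1 and Corollary 1

Choose $c=c(\gamma)$ so that $6c(C_1+4/\omega)\le\gamma/10$. Let $\mathcal S$ be the event on which (2) selects the competitor, and let $u=Xd$.

**Part (i).** By (3), $\ell(f)-\ell(f+u)\le2\lambda(\lambda+N)$. On $\mathcal S$, identity (6) gives $\ell(\delta)-\ell(f)\le2Z-4tV-K\lambda^2$. Hence, in all cases,
$$\ell(X\tilde\beta)-\ell(f+u)\le\frac2t\,e^{tZ-2t^2V-tK\lambda^2/4}+\big(2\lambda^2+2\lambda N-K\lambda^2/2\big)_+.\tag{10}$$
We bound three contributions to the expectation of the right side.

First, on $\{\|f\|\le M\lambda\}$ we have $t=c$. By Lemma 2, the first term of (10) contributes at most
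$$(2/c)\,e^{-cK\lambda^2/4}.$$

Second, on $\{\|f\|>M\lambda\}$ we have $t=c/\lambda^2$. On this event we claim that
$$e^{-t^2V}\le\psi(y+tF).$$
If $\|tF\|\le M\lambda/2$, then $\|f(y+tF)\|\ge M\lambda/2=K_0\lambda^2/b$, so the right side equals one. Otherwise $t^2V\ge M^2\lambda^2/4\ge K_0\lambda^2$, so the left side is at most $\psi_0$. This proves the claim. By Lemma 2 with $\Psi=\psi$, the first term of (10) contributes at most
$$(2\lambda^2/c)\,e^{-cK/4}\,E\psi(y).$$

Third, for $K\ge8$, concentration of $N$ bounds the expectation of the last term of (10) by
$$3\lambda\,e^{-(K/4-2)^2\lambda^2/2}.$$

Recall that $b=\kappa\lambda/4$, $\lambda>1$ and $E\psi\ge e^{-K_0\lambda^2}$. For $K=K(\kappa,\gamma)$ large enough, each of the three contributions is at most $b^2E\psi/3$. Proposition 1 now gives
$$R(\tilde\beta,\mu)\le R(\hat\beta,\mu)-b^2E\psi\le R(\hat\beta,\mu)-b^2e^{-K_0\lambda^2}.$$

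**Parts (ii) and (iii).** Below, $Y$ denotes nonnegative variables with mean at most $C(\kappa,\gamma)\lambda^2$. Off $\mathcal S$, identity (6) gives
$$\ell(f)-\ell(\delta)\le6tV+K\lambda^2+(-2Z-2tV)_+.\tag{11}$$
Applying (7) to each of the two values of $t$ bounds the last term by such a $Y$.

Use Lemma 3(b) when $t=c$, and Lemma 3(a) with $L\le\lambda^2$ when $t=c/\lambda^2$. In both cases $tk\le cC_1\ell(f)+Y$. Also $\|F\|^2\le2\ell(f)+2\ell(\delta)$. By the choice of $c$,
$$6tV\le\tfrac\gamma{10}\{\ell(f)+\ell(\delta)\}+Y .$$
So, off $\mathcal S$,
$$\ell(f)\le\frac{1+\gamma/10}{1-\gamma/10}\,\ell(\delta)+Y.\tag{12}$$
This proves (iii).

Since $\|u\|\le\lambda$, we have $\ell(f+u)\le(1+\gamma/10)\ell(f)+(1+10/\gamma)\lambda^2$. Moreover $(1+\gamma/10)^2/(1-\gamma/10)\le1+\gamma$. Thus $\ell(X\tilde\beta)\le(1+\gamma)\ell(\delta)+Y$ off $\mathcal S$. On $\mathcal S$ the loss equals $\ell(\delta)$. Taking expectations gives (ii). ∎

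For Corollary 1, use the competitor $v\mapsto\sqrt{1+\gamma}\,\check\beta(v/\sqrt{1+\gamma})$. Its risk $R_\gamma$ at $\mu$ equals $(1+\gamma)R(\check\beta,\mu/\sqrt{1+\gamma})$.

For the second assertion, take $\kappa=\gamma=1/2$, and let $\check\beta$ be the penalized subset selection estimator of Birgé and Massart (2001). On every design, its risk is at most $Cq\log(ep/q)$ whenever $\|\beta\|_0\le q$ and $1\le q\le p$. It remains to note that $\log p\le q\log(ep/q)$. ∎

### S.6 Proof of Theorem 2

(a) Let $\mu=0$ and $\pi=P(y\notin\mathcal P)$. By (1),
$$\pi\le pe^{-\lambda^2/2}\le\tfrac12e^{-\kappa\lambda^2/2}.$$
The function $\|f\|$ is 1-Lipschitz and vanishes on $\mathcal P$. Hence $\operatorname{Var}\|f\|\le\pi$ and $(E\|f\|)^2\le\pi E\|f\|^2$. It follows that
$$R(\hat\beta,0)\le\pi/(1-\pi)\le e^{-\kappa\lambda^2/2}.$$
Applying the Cauchy–Schwarz inequality to the likelihood ratio gives
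$$E_{\mu_1}\|X\bar\beta\|\le e^{\|\mu_1\|^2/2}R(\bar\beta,0)^{1/2}\le1 .$$
So $R(\bar\beta,\mu_1)\ge(\|\mu_1\|-1)_+^2$.

(b) Put $l=\log p$, $a=\sqrt{2l}+2\sqrt{\log l}$ and $s=\lfloor c_1\sqrt{l/\log l}\rfloor$, where $c_1$ is a small absolute constant. Take $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates. In each block, set one uniformly chosen coordinate of $\mu$ equal to $a$. All other coordinates are zero.

Hard thresholding has risk $O(\sqrt l/p)$ at a zero coordinate and at most $1+a^2l^{-2}$ at a nonzero one. Its total risk is $O(\sqrt l)$ at each such $\mu$.

Let $P_1$ be the marginal law of $y$ under this prior, and let $P_0=N(0,I_p)$. In each block, apply Jensen's inequality to the zero coordinates. With $G\sim N(0,1)$, this gives
$$\mathrm{KL}(P_1\|P_0)\le s\,E\log\big(1+e^{a^2/2+aG}/m\big)\le Cs\sqrt{l\log l}\le l .$$

Let $\mathcal A=\{\|\bar\beta\|\ge a\sqrt s/2\}$. By (a) with $\kappa=1/2$, we have $P_0(\mathcal A)\le p^{-4}$. The data processing inequality gives
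$$4l\,P_1(\mathcal A)\le l+\log2,$$
so $P_1(\mathcal A)\le1/2$. Off $\mathcal A$ the loss is at least $a^2s/4$. Hence some $\mu$ in the support of the prior has risk at least $a^2s/8$. ∎

### S.7 Proof of Proposition 2

The fit and all changes in loss depend only on the projections of $y$ and $\mu$ onto the column space of $X$. So we may assume that this space is $\mathbb R^n$, with $n\le p$. Define
$$H(y)=\max_{v\in\mathcal P}\{\langle y,v\rangle-\|v\|^2/2\}.$$
This function is convex and even, with $\nabla H=r$. It equals $\|y\|^2/2$ on $\mathcal P$, and $H(y)\ge\lambda\|y\|-\lambda^2/2$ everywhere. Let $\nu$ be the probability density proportional to $e^{-H}$. Put $h=1/(2p)$ and $B=B_h$.

**Step 1: $\nu(B)\ge e^{-4k_0}/2$.** Let $H_j$ be defined as $H$ is, using only the first $j$ columns, so that $H_0=\|y\|^2/2$.

Restrict $H_j$ to a line in the direction $X_j$. Its derivative is nondecreasing and 1-Lipschitz. It lies in $[-\lambda,\lambda]$ and takes both signs. On the interval $(x_-,x_+)$ where $|H_j'|<\lambda$, the $j$th constraint is inactive, so $H_j=H_{j-1}$ there.

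If $x_+$ is finite, the integral of $e^{-H_j}$ beyond $x_+$ equals $e^{-H_j(x_+)}/\lambda$. On $(x_+-\lambda,x_+)$ we have $0<H_j'<\lambda$, and the integral over this interval is at least
$$e^{-H_j(x_+)}\int_0^\lambda e^{\lambda s-s^2/2}\,ds\ge\tfrac12e^{-H_j(x_+)}e^{\lambda^2/2}.$$
The same argument applies at $x_-$, with a disjoint interval. Integrating over all such lines,
$$\int e^{-H_j}\le(1+2k_0/p)\int e^{-H_{j-1}}.$$
By induction, $\int e^{-H}\le(2\pi)^{n/2}e^{2k_0}$.

By Šidák's (1967) inequality, the standard Gaussian measure of $\mathcal P$ is at least $P(|G|\le\lambda)^p\ge e^{-2k_0}$, where $G\sim N(0,1)$. Since $\lambda\ge1$, the set $B$ contains $(1-h)\mathcal P$. Its Gaussian measure is therefore at least $(1-h)^ne^{-2k_0}\ge e^{-2k_0}/2$. This proves Step 1.

**Step 2: a Stein equation.** Integration by parts gives
$$E_\nu\big[\|y\|\langle y,r\rangle\big]=(n+1)E_\nu\|y\| .$$
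Since $\langle y,r\rangle\ge H(y)\ge\lambda\|y\|-\lambda^2/2$, it follows that $(E_\nu\|y\|^2)^{1/2}\le p+1+\lambda$.

Bobkov (1999, Theorem 1.2) showed that the Cheeger constant of a centered log-concave measure is at least an absolute constant divided by $(E\|y\|^2)^{1/2}$. So there is $D\ge1$ with $D\le C(p+\lambda)$ such that
$$\int|\zeta-\operatorname{med}_\nu\zeta|\,d\nu\le D\int\|\nabla\zeta\|\,d\nu$$
for all continuously differentiable $\zeta\in L^1(\nu)$.

The linear functional $\nabla\zeta\mapsto\int(\nu(B)-\mathbf 1_B)\zeta\,d\nu$ therefore has norm at most $D$ on a subspace of $L^1(\nu;\mathbb R^n)$. By the Hahn–Banach theorem, it is represented by a measurable field $v$ with $\|v\|\le D$.

Take $\zeta$ to be the density of $N(\mu,I_n)$ divided by $\nu$. Then $\nabla\zeta=\zeta\,(\mu-f)$. So for every $\mu$,
$$E\langle v,\mu-f\rangle=\nu(B)-P(B).$$

**Step 3.** Let $a=\eta_h\nu(B)/(2D^2)$ and $Xd=(u_1+av)/2$. Then $\|Xd\|\le1$. By Lemma 1 and convexity, the change in risk is at most
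$$\tfrac12\big\{-\eta_hP(B)+a^2D^2-2a\nu(B)+2aP(B)\big\}\le-\frac{\eta_h\nu(B)^2}{4D^2}.$$
Step 1 and the bound on $D$ finish the proof. ∎

### S.8 Proof of Theorem 3

Take $c$ as in Section S.5, so that $t=c/L\le1/2$. Write $u=Xd$ and $\tau=(2/t)\log\{8/(t\eta)\}$.

When the competitor is selected, the loss exceeds $\ell(f+u)$ by $\ell(\delta)-\ell(f)-2\langle u,F\rangle$. Since $\|u\|\le1$, we have $2|\langle u,F\rangle|\le2tV+1/(2t)$. By (6), this excess is at most
$$2Z-2tV-\tau+1/(2t).$$
By Lemma 2, its positive part has expectation at most $(4/t)e^{-t\tau/2}=\eta/2$. Proposition 2 gives the first inequality.

When the competitor is not selected, (11) holds with $\tau$ in place of $K\lambda^2$. Lemma 3(a), inequality (7) and the choice of $c$ then give (12), with
$$EY\le C(\gamma)(\tau+L)\le C(\gamma)L(L+\lambda^2+k_0).$$
Adding $u$ to either fit multiplies its loss by at most $1+\gamma/10$ and adds at most $1+10/\gamma$. This gives the second inequality. ∎
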